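\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}

\title{The Sharp Noise Tolerance of Lasso Sparse Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much noise the Lasso version of Sparse Subspace Clustering can withstand, in terms of the inradius $r$ and the projected subspace incoherence $\mu$. Wang and Xu proved that adversarial noise of order $r(r-\mu)$ is harmless and asked whether the order $r-\mu$ can be reached. We show that the worst-case tolerance is $\Theta(\min\{r^2,r-\mu\})$, and we find its leading constant as $r\to0$. For random noise we remove a factor $r$ from their condition. For random points on $d$-dimensional subspaces of $\R^n$, this raises the tolerable noise level from $\max\{1,n^{1/4}/\sqrt d\}$ to $(n/d)^{1/4}$, up to logarithms. We prove that these orders cannot be improved.
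\end{abstract}

\section{Introduction}

Trajectories of rigid objects and images of faces under varying light are two examples of data that lie near a union of low-dimensional subspaces. Subspace clustering asks which points belong to which subspace. Sparse Subspace Clustering (SSC), due to \citet{EV}, regresses each point $x_i$ on all the others,
\begin{equation}\label{eq:lasso}
\min_{c_i}\ \|c_i\|_1+\frac{\lambda}{2}\|x_i-X_{-i}c_i\|^2,
\end{equation}
and links $x_i$ to the points with nonzero coefficients.

The main theorem of \citet[Theorem 6]{WX} shows that all these links are correct, for a suitable $\lambda$, when each point is perturbed by a vector of norm at most
\begin{equation}\label{eq:WX}
\delta\le\min_\ell\frac{r(r_\ell-\mu_\ell)}{2+7r_\ell}.
\end{equation}
Here $r_\ell$ is the inradius of cluster $\ell$, $\mu_\ell$ is its incoherence with the other clusters, and $r=\min_\ell r_\ell$. The obvious obstruction is the margin $r_\ell-\mu_\ell$, and they left open whether the extra factor $r$ is needed. The factor matters because $r$ is about $d^{-1/2}$ for random points in a $d$-dimensional subspace. The same factor appears in their theorems on random noise.

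We settle this question. We replace \eqref{eq:WX} by a condition that is always weaker, and we construct data on which every $\lambda$ fails slightly beyond that condition. For clusters with a common inradius $r\to0$ and incoherence $\mu$, the threshold is
\begin{equation}\label{eq:headline}
(1+o(1))\,\min\Big\{\frac{r-\mu}{3},\ r\big(\sqrt r+\sqrt{r-\mu}\big)^2\Big\}.
\end{equation}
So the factor $r$ disappears when the margin is $O(r^2)$, but it is needed when the margin is of order $r$, even for orthogonal subspaces. Under random noise in high ambient dimension, we remove the factor for every margin.

Section~\ref{sec:related} compares these results with earlier ones, and Section~\ref{sec:setup} fixes the setting. The theorems are stated and discussed in Section~\ref{sec:main} and proved in Sections~\ref{sec:det} and~\ref{sec:rand}. Section~\ref{sec:concl} lists what remains open.

\section{Related works}\label{sec:related}

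\subsection{Guarantees for noiseless data and adversarial noise}
\citet{SC} introduced the noiseless condition $\mu_\ell<r_\ell$, and \citet{WX} extended it to \eqref{eq:WX}. We use their dual certificate, and Wang and Xu's splitting of it along and across the subspace.

Two later papers obtain bounds that are linear in a margin. \citet[Theorem 7]{TV} treat one column at a time, with an interval for $\lambda$ that depends on the column. This does not give a single $\lambda$ for the whole data set, and our lower bound shows that none need exist. From them we take the idea of controlling the dual vector through strong duality and the quantity $\|X_{-i}^Tx_i\|_\infty$. \citet[Theorem 3.1]{CJW} keep a single $\lambda$ and allow $\delta<(r-\tilde\mu)/5$, where $\tilde\mu$ is defined without projecting the dual vector. Noise can make $\tilde\mu$ exceed $\mu$ by order $\delta/r$, so in terms of $\mu$ their worst-case tolerance is again $O(r(r-\mu))$. Appendix~\ref{app:CJW} proves this and also improves their theorem in its own terms.

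\subsection{Guarantees for random noise}
For uniformly sampled points, and up to logarithms, \citet{SEC} allow a small constant noise level and \citet{WX} allow $n^{1/4}/\sqrt d$. The level $(n/d)^{1/4}$ was known for a different algorithm, the thresholding method of \citet{HB}; see \citet{TB} for related conditions for matching pursuits. We know of no earlier guarantee at that level for \eqref{eq:lasso}. Table~\ref{tab} collects the comparisons.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Best earlier bound & This paper & Converse\\\hline
Adversarial, one $\lambda$ & $\delta\lesssim r(r-\mu)$ & $\delta\lesssim\min\{r^2,r-\mu\}$ & Thm.~\ref{thm:lower}(a)\\\hline
Adversarial, $\lambda$ per column & $\delta\lesssim r-\mu$ & $\delta\le(\frac13-o(1))(r-\mu)$ & Thm.~\ref{thm:lower}(b)\\\hline
Fixed data, random noise & $\delta^2\lesssim\sqrt n\,r(r-\mu)$ & $\delta^2\lesssim\sqrt n\,(r-\mu)$ & Thm.~\ref{thm:randlower}(a)\\\hline
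Random data and noise & $\delta\lesssim\max\{1,n^{1/4}/\sqrt d\}$ & $\delta\lesssim(n/d)^{1/4}$ & Thm.~\ref{thm:randlower}(b)\\\hline
\end{tabular}
\caption{Noise tolerated by \eqref{eq:lasso} for equal inradii, with logarithms omitted. The second row is for $r\to0$ and the third is for $\delta\ge1$.}\label{tab}
\end{table}

\section{Problem setup}\label{sec:setup}

\paragraph{Notations:}
We observe $x_i=y_i+z_i\in\R^n$ for $i=1,\dots,N$. The indices are split into $L$ clusters. The clean points $y_i$ of cluster $\ell$ are unit vectors in a subspace $\cS_\ell$, whose orthogonal projector is $P_\ell$. The matrix $X_{-i}$ has all observed points except $x_i$ as columns, and $A_i$ is its submatrix of points in the cluster of $x_i$. Points of other clusters are called \emph{external}. The norm $\|\cdot\|$ is Euclidean.

\paragraph{Method:}
We solve \eqref{eq:lasso} for every $i$, with the same $\lambda>0$ unless stated otherwise. The criterion of success is that of \citet{WX}.

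\begin{definition}[LASSO subspace detection property]
The property holds if, for every $i$, every minimizer of \eqref{eq:lasso} is nonzero and gives weight zero to all external points.
\end{definition}

\paragraph{Models of analysis:}
In the \emph{deterministic noise model} the $z_i$ are arbitrary subject to $\|z_i\|\le\delta$, where $\delta>0$. In the \emph{random noise model} they are independent, spherically symmetric and independent of the clean data, and $\max_i\|z_i\|\le\delta$ with probability at least $1-1/N$. For example, $z_i\sim N(0,\sigma^2I/n)$ qualifies with $\delta=2\sigma$ when $n\ge3\log N$. The clean data may be fixed, \emph{semi-random} (independent and uniform on the unit spheres of fixed subspaces), or \emph{fully random} (the subspaces are also independent and uniform).

\section{Main results}\label{sec:main}

\subsection{Deterministic model}
We use the two geometric quantities of \citet{WX}, stated as bounds.

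\begin{definition}[Inradius and projected incoherence]
Cluster $\ell$ has \emph{inradius at least $r_\ell$} if, after any one of its points is deleted, the symmetric convex hull of its remaining clean points contains the ball of radius $r_\ell$ in $\cS_\ell$. Equivalently, for each $i$ in the cluster,
\begin{equation}\label{eq:inr}
\max_{j\ne i\text{ in cluster }\ell}|\ip{y_j}{u}|\ \ge\ r_\ell\|P_\ell u\|\qquad\text{for all }u\in\R^n.
\end{equation}
Let $\nu_i$ maximize $\ip{x_i}{\nu}-\|\nu\|^2/(2\lambda)$ subject to $\|A_i^T\nu\|_\infty\le1$. The cluster has \emph{incoherence at most $\mu_\ell$} if $|\ip{y}{P_\ell\nu_i}|\le\mu_\ell\|P_\ell\nu_i\|$ for every $i$ in it and every external clean point $y$.
\end{definition}

As \citet{TV} point out, the incoherence depends on $\lambda$. Our guarantees assume the bound only at the $\lambda$ being used, and our counterexamples satisfy it at every $\lambda$. Throughout, $0\le\mu_\ell<r_\ell\le1$ and $r=\min_\ell r_\ell$. Define
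\begin{equation}\label{eq:Delta}
D(h)=2+\frac hr+\frac1r-\frac1h,\qquad
\Delta(r,\rho,\mu)=\min_{\rho\le h\le1}\frac{h-\mu}{D(h)}.
\end{equation}

\begin{theorem}\label{thm:main}
In the deterministic noise model, let cluster $\ell$ have inradius at least $r_\ell$ and incoherence at most $\mu_\ell$, for each $\ell$. Suppose that
\begin{equation}\label{eq:cond}
\delta\le\frac{\Delta}{1+3\Delta/r},\qquad\text{where }\Delta=\min_\ell\Delta(r,r_\ell,\mu_\ell).
\end{equation}
Then the interval
\begin{equation}\label{eq:window}
\frac1{(1-\delta)(r-\delta)}<\lambda<\min_\ell\ \min_{r_\ell\le h\le1}\ \frac1{1+h}\Big(\frac{h-\mu_\ell}{\delta}+\frac1{h-\delta}-2\Big)
\end{equation}
is nonempty, and the LASSO subspace detection property holds if $\lambda$ lies in it.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0\le\mu<\rho<1$ and $\gamma=\sqrt{1-\mu^2}$.
\begin{enumerate}
\item[(a)] Let $\mu\le1/2$, $0<r\le\rho$ and $\Delta=\Delta(r,\rho,\mu)$. There are three clusters in $\R^5$, with inradius and incoherence bounds $(\rho,\mu)$, $(1,\mu)$, $(r,0)$ and noise level $\delta=\Delta/(\gamma-\Delta)$, for which the property fails for every $\lambda>0$.
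\item[(b)] There are two clusters in $\R^3$, with bounds $(\rho,\mu)$, $(1,\mu)$ and noise level $\delta=(\rho-\mu)/(2+\gamma)$, for which the property fails however $\lambda$ is chosen for each column.
\end{enumerate}
\end{theorem}

For $0\le\mu<r<1$, let $\delta^*(r,\mu)$ be the supremum of those $\delta$ for which some $\lambda$ succeeds on all data with inradii at least $r$, incoherences at most $\mu$ and noise at most $\delta$.

\begin{corollary}\label{cor}
We have $\frac16\min\{r^2,r-\mu\}\le\delta^*(r,\mu)\le8\min\{r^2,r-\mu\}$. As $r\to0$, $\delta^*(r,\mu)$ equals \eqref{eq:headline}, uniformly in $\mu$.
\end{corollary}

\paragraph{Comparison to \citet{WX}.}
Condition \eqref{eq:WX} implies \eqref{eq:cond}, and \eqref{eq:window} then contains their range of $\lambda$ (Section~\ref{sec:exist}). For equal inradii and $r-\mu\le r^2$, the tolerance grows by a factor of order $1/r$. For $\mu=0$ and $r\to0$ it grows from $r^2/2$ to the optimal $4r^2$.

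\paragraph{Unequal inradii.}
Taking $h=1$ and $h=\min\{2\rho,1\}$ in \eqref{eq:Delta} gives
\begin{equation}\label{eq:Dsmall}
\Delta(r,\rho,\mu)\le\frac r{2+r}\qquad\text{and}\qquad\Delta(r,\rho,\mu)\le4r\rho.
\end{equation}
Let $(\rho,\mu)$ be the pair $(r_\ell,\mu_\ell)$ that attains $\Delta$ in \eqref{eq:cond}, and assume $\mu\le1/2$ and $\rho<1$. The example in Theorem~\ref{thm:lower}(a) has the same $r$ and the same $\Delta$, because $\Delta(r,\rho,\mu)$ is nondecreasing in $\rho$ and decreasing in $\mu$. Its noise exceeds \eqref{eq:cond} by the factor $(1+3\Delta/r)/(\gamma-\Delta)$. By \eqref{eq:Dsmall}, this factor is below $5$ and is $1+O(\rho)$.

\paragraph{Tuning parameter $\lambda$.}
The obstruction at $r^2$ arises because one point can force a $\lambda$ that is too large for another. \citet{TV} obtained the linear order by treating the columns separately. The next theorem adds a rule computable from the data, and the optimal constant.

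\begin{theorem}\label{thm:column}
Fix $B>0$ and use $\lambda_i=B+1/\|X_{-i}^Tx_i\|_\infty$ for column $i$. Let cluster $\ell$ have inradius at least $r_\ell$ and, at these $\lambda_i$, incoherence at most $\mu_\ell$. In the deterministic noise model, the property holds if
\[
\delta\le\min_\ell\frac{r_\ell-\mu_\ell}{(3+B)(1+Br_\ell)+3(r_\ell-\mu_\ell)}.
\]
\end{theorem}

For $B=1$ it suffices that $\delta\le\min_\ell(r_\ell-\mu_\ell)/(4+7r_\ell)$. As $B,r_\ell\to0$ the constant tends to $1/3$, matching Theorem~\ref{thm:lower}(b). The price is a short representation: the proof shows that $\|c_i\|_1\le B\|x_i\|^2$.

\subsection{Randomized models}
Let $d=\max_\ell\dim\cS_\ell<n$, and put
\[
\epsilon=\sqrt{\frac{6\log N}{n-d}},\qquad\eta=\epsilon\delta(1+\delta).
\]

\begin{theorem}[Deterministic data, random noise]\label{thm:rand}
Let all inradii be at least $r$, and fix $0\le\mu<r$. Suppose that $\eta<(r-\mu)/10$, and that $\epsilon^2\le r^2-\mu^2$ or $\epsilon\delta\le r^2/4$. Fix $\lambda$ in the nonempty range
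\[
\frac{r+\mu}2+3\eta<\frac1\lambda<r-2\eta.
\]
Outside an event of probability $7/N$, the LASSO subspace detection property holds whenever all incoherences are at most $\mu$.
\end{theorem}

\paragraph{Low signal-to-noise ratio.}
When $\delta\ge1$, the condition $\epsilon^2\le r^2-\mu^2$ follows from $\eta<(r-\mu)/10$. The only requirement is then $\delta^2\lesssim(r-\mu)/\epsilon$. For common $r$ and $\mu$, Theorem~8 of \citet{WX} requires $\eta<r(r-\mu)/(4r+6)$, which implies our conditions on the noise for every $\delta$. Their stated range of $\lambda$ can be longer than ours, but Appendix~\ref{app:WX} shows that it is too long to be valid.

\medskip
The affinity of two subspaces is $\mathrm{aff}(\cS_k,\cS_\ell)=\|P_kP_\ell\|_F$.

\begin{theorem}[Semi-random and fully random models]\label{thm:semi}
Let every subspace have dimension $d$ and carry $m$ points, where $\log N\le d<m$. Put $\theta=\sqrt{\log m/(3d)}$. Under random noise, suppose that $\epsilon\le\theta/5$ and
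\[
\delta(1+\delta)\le\frac{\theta}{20\epsilon}=\frac1{20}\sqrt{\frac{(n-d)\log m}{18\,d\log N}}.
\]
In the semi-random model, suppose also that $\mathrm{aff}(\cS_k,\cS_\ell)\le d\theta/(30\log N)$ for $k\ne\ell$. Then for each fixed $\lambda\in[1.2/\theta,\,2/\theta]$ the property holds with probability at least $1-12/N-N\exp(-c_0m^{1/3})$, where $c_0>0$ is an absolute constant.
\end{theorem}

\paragraph{Comparison to \citet{SEC}.}
If $N$ is polynomial in $m$, Theorem~\ref{thm:semi} allows $d$ up to a constant fraction of $n$, and $\delta$ of order $(n/d)^{1/4}$ with no logarithmic loss. At $d=\sqrt n$ both earlier results allow at most constant noise, while ours allows order $n^{1/8}$. \citet{SEC} also bound the number of true discoveries from below, which we do not.

\begin{theorem}[Lower bounds for random noise]\label{thm:randlower}
Let $z_i\sim N(0,\sigma^2I/n)$, and let $N,n\to\infty$ with the other parameters free to vary. In each case below, with probability tending to one, the property fails for all $\lambda>0$ simultaneously.
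\begin{enumerate}
\item[(a)] $0\le\mu<r\le1/2$, $\sigma\ge1$ and $\sigma^2\ge2(r-\mu)\sqrt{n/\log N}$, for suitable fixed data with inradii at least $r$ and incoherences at most $\mu$.
\item[(b)] $\sigma\ge4$ and $\sigma^2\ge20\sqrt{n\log m/(d\log N)}$, for semi-random data on any $d$-dimensional subspaces with $m$ points each, where $m\to\infty$ and $m\le N^{1/5}$.
\end{enumerate}
\end{theorem}

\subsection{Geometric interpretations}
An external point can correlate with $\nu_i$ through the part of $\nu_i$ inside $\cS_\ell$, of length $a$, or through the part outside it, of length $b$. Informally, $a\le1/r$ and $b\le\lambda\delta(1+\|c\|_1)$, where $c$ is the coefficient vector. Inserting the worst cases $a\approx1/r$ and $\|c\|_1\approx1/r$ together leads to \eqref{eq:WX}. But duality gives $\|c\|_1\approx a(1-a/\lambda)$, so at $\lambda\approx1/r$ these two worst cases exclude each other. The two terms of \eqref{eq:headline} correspond to the extremal $a$ lying at the end of its range or in its interior.

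\section{Proof of the Deterministic Results}\label{sec:det}

The proof of Theorem~\ref{thm:main} has three steps. We show that the upper bound in \eqref{eq:window} excludes external points, that the lower bound excludes the zero solution, and that the two bounds are compatible. The other deterministic results follow afterwards.

Fix a point $x=x_i$ of cluster $\ell$. Write $A=A_i$, $\nu=\nu_i$, $P=P_\ell$, $P^\perp=I-P$, $\rho=r_\ell$, $\mu=\mu_\ell$, and
\[
a=\|P\nu\|,\qquad b=\|P^\perp\nu\|,\qquad t=\|\nu\|,\qquad\lambda_0=1/\|A^Tx\|_\infty.
\]
Note that $\nu$ is the Euclidean projection of $\lambda x$ onto $\{u:\|A^Tu\|_\infty\le1\}$. Let $c$ be a minimizer of the \emph{restricted problem}, which is \eqref{eq:lasso} with $A$ in place of $X_{-i}$.

\subsection{Optimality condition and dual certificate}
The following facts about the Lasso are standard.

\begin{lemma}\label{lem:opt}
\begin{enumerate}
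\item[(a)] $\nu=\lambda(x-Ac)$ and $\|c\|_1=\ip{Ac}{\nu}=\ip x\nu-t^2/\lambda$. In particular $t\le\lambda\|x\|$.
\item[(b)] If $|\ip{x'}\nu|<1$ for all external $x'$, no minimizer of \eqref{eq:lasso} uses an external point. If $|\ip{x'}\nu|>1$ for some external $x'$, every minimizer uses one.
\item[(c)] $c=0$ if and only if $\lambda\le\lambda_0$, and zero minimizes \eqref{eq:lasso} if and only if $\lambda\|X_{-i}^Tx\|_\infty\le1$. If $\lambda\ge\lambda_0$, then $t\ge\lambda_0\|x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vector $c$ is optimal exactly when $\hat\nu=\lambda(x-Ac)$ satisfies $\|A^T\hat\nu\|_\infty\le1$ and $\ip{Ac}{\hat\nu}=\|c\|_1$. For feasible $u$ we then have $\ip{\lambda x-\hat\nu}{u-\hat\nu}=\lambda(\ip{Ac}u-\|c\|_1)\le0$, so $\hat\nu=\nu$. This proves (a). The same argument applies to $X_{-i}$, so all minimizers of \eqref{eq:lasso} share one residual.

In the first case of (b), $c$ padded with zeros minimizes \eqref{eq:lasso}. Every minimizer $c'$ therefore satisfies $\ip{X_{-i}c'}\nu=\|c'\|_1$, which forces its external entries to vanish. In the second case, a minimizer without external points would solve the restricted problem and have residual $\nu/\lambda$, contradicting its optimality condition.

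The first sentence of (c) follows from the optimality condition and (a). Since $\lambda_0x$ is feasible,
\[
0\ge\ip{\lambda x-\nu}{\lambda_0x-\nu}\ge(t-\lambda\|x\|)(t-\lambda_0\|x\|),
\]
which gives the second.
\end{proof}

\subsection{Dual separation condition}
Under deterministic noise, for every external $x'$,
\begin{align}
\rho a&\le1+\delta t,\label{eq:A}\\
0\le\|c\|_1&\le a+\delta t-t^2/\lambda,\label{eq:B}\\
b&\le\lambda\delta(1+\|c\|_1),\label{eq:C}\\
|\ip{x'}\nu|&\le\mu a+b+\delta t.\label{eq:E}
\end{align}
Indeed, \eqref{eq:A} follows from \eqref{eq:inr} and the feasibility of $\nu$, and \eqref{eq:B} from Lemma~\ref{lem:opt}(a). The identity $P^\perp\nu=\lambda P^\perp(z_i-\sum_jc_jz_j)$ gives \eqref{eq:C}, and the incoherence bound gives \eqref{eq:E}. The next lemma uses the four inequalities jointly.

\begin{lemma}\label{lem:sep}
Let $\delta\le\rho/5$. If $|\ip{x'}\nu|\ge1$ for some external $x'$, then
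\[
\lambda\ge\min_{\rho\le h\le1}\frac{H(h)}{1+h},\qquad\text{where } H(h)=\frac{h-\mu}\delta+\frac1{h-\delta}-2.
\]
\end{lemma}

\begin{proof}
Note that $H(1)/2\le1/(2\delta)$. If $a=0$, then \eqref{eq:B} gives $t\le\lambda\delta$ and \eqref{eq:E} gives $(1+\delta)t\ge1$. Hence $\lambda\ge1/(2\delta)$ and the claim holds.

Let $a>0$, and set $h=(1+\delta t)/a$ and $s=t/a\ge1$. Then $h\ge\rho$ by \eqref{eq:A}, and $1/a=h-\delta s\le h-\delta$. By \eqref{eq:B} and \eqref{eq:C}, $b\le\lambda\delta(1+h)a-\delta t^2$. By \eqref{eq:E}, $b\ge1-\mu a-\delta t$. Dividing both by $a$ gives
\[
h-\mu-2\delta s\le\frac ba\le\lambda\delta(1+h)-\frac{\delta s^2}{h-\delta}.
\]
Let $\varphi(k)=\min_{s\ge1}(s^2/k-2s)$. It equals $1/k-2$ for $0<k\le1$ and $-k$ for $k\ge1$. We obtain
\[
\lambda(1+h)\ge\bar H(h):=\frac{h-\mu}\delta+\varphi(h-\delta).
\]
If $h\le1$, then $\bar H(h)=H(h)$ and we are done. On $[1,\infty)$ the slope of $\bar H$ is at least $1/\delta-(1-\delta)^{-2}\ge1/(2\delta)\ge H(1)/2$. So for $h>1$ we have $\bar H(h)\ge(1+h)H(1)/2$, and $\lambda\ge H(1)/2$.
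\end{proof}

By \eqref{eq:Dsmall}, condition \eqref{eq:cond} gives $1/\delta\ge1/\Delta+3/r\ge5/r$. Thus Lemma~\ref{lem:sep} applies. By Lemma~\ref{lem:opt}(b), no external point is used when $\lambda$ is below the upper end of \eqref{eq:window}.

\subsection{Avoiding trivial solutions}

\begin{lemma}\label{lem:nontriv}
If $\delta\le\rho/2$, then $\|A^Tx\|_\infty\ge(1-\delta)(\rho-\delta)$.
\end{lemma}

\begin{proof}
Put $q=\|x\|\ge1-\delta$. We have $\delta^2\ge\|x-y_i\|^2\ge q^2-2\|Px\|+1$. Together with \eqref{eq:inr}, this gives
\[
\|A^Tx\|_\infty\ge\rho\|Px\|-\delta q\ge\frac\rho2(q^2+1-\delta^2)-\delta q.
\]
The right side increases for $q\ge\delta/\rho$, and $\delta/\rho\le1/2\le1-\delta$. Its value at $q=1-\delta$ is $(1-\delta)(\rho-\delta)$.
\end{proof}

By Lemma~\ref{lem:opt}(c), zero is not a minimizer when $\lambda$ is above the lower end of \eqref{eq:window}.

\subsection{Existence of a proper $\lambda$}\label{sec:exist}
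After rearranging, \eqref{eq:window} is nonempty exactly when, for all $\ell$ and all $h\in[r_\ell,1]$,
\[
\frac{h-\mu_\ell}\delta>2+\frac{h+\delta}{(1-\delta)(r-\delta)}+\frac{h-r}{(r-\delta)(h-\delta)}.
\]
Put $\beta=\delta/r\in(0,1/5]$. Since $\delta\le\beta h\le\beta$, the right side is at most $D(h)(1+\beta)/(1-\beta)^2$, which is less than $D(h)/(1-3\beta)$. Condition \eqref{eq:cond} says that $(1-3\beta)/\delta\ge1/\Delta$, and $1/\Delta\ge D(h)/(h-\mu_\ell)$. This proves Theorem~\ref{thm:main}.\qed

\medskip
We now verify the comparison with \citet{WX}. Write $g=\rho-\mu$. Since $D(h)\le(1+2r+h)/r$, and $(1+2r+h)/(h-\mu)$ decreases in $h$,
\[
\frac1{\Delta(r,\rho,\mu)}+\frac3r\le\frac{1+3\rho+3g}{rg}<\frac{2+7\rho}{rg}.
\]
So \eqref{eq:WX} implies \eqref{eq:cond}. Their range of $\lambda$ starts at $1/(r-2\delta-\delta^2)$, which is above the lower end of \eqref{eq:window}. It ends at or below $g/(\delta(2+\rho))$ for every cluster. Under \eqref{eq:WX} we have $\delta\le g/9$, so for $\rho\le h\le1$,
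\[
\frac{H(h)}{1+h}\ge\frac{h-\mu-\delta}{\delta(1+h)}\ge\frac{g-\delta}{\delta(1+\rho)}>\frac g{\delta(2+\rho)}.
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The construction.}
Let $v,\bar v,w$ be orthonormal, and put $y_\pm(\alpha)=\alpha v\pm\sqrt{1-\alpha^2}\,\bar v$. Choose a finite set $F_\rho\subset[0,\rho]$ containing $0$ and $\rho$, so fine that the symmetric convex hull of $\{y_\pm(\alpha):\alpha\in F_\rho\}$ has inradius $\rho$. This is possible because two edges of the polygon lie at distance $\rho$ from the origin, and the others are short chords of the unit circle.

Take $\delta<\rho$, $h\in[\rho,1]$ and $b_0\ge0$. Put $k=h-\delta$ and $k_1=k(1+\delta b_0)$, and assume $k_1\le1$. Cluster 1 lies in $\spn(v,\bar v)$ and consists of
\begin{itemize}
\item the point $v$, with noise $\delta w$;
\item the points $y_\pm(k_1)$, with noise $-\delta w$;
\item two copies of $y_\pm(\alpha)$ for each $\alpha\in F_\rho\cup\{h\}$, with noise $-\min\{\alpha,\delta\}v$.
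\end{itemize}
Cluster 2 lies on a line and consists of two copies of $\mu v+\gamma w$, observed as $x'=(\mu+\delta)v+\gamma w$. The inradii are at least $\rho$ and $1$. The smallest angle between the two subspaces has cosine $\mu$, so both incoherences are at most $\mu$ for every $\lambda$.

Consider $x=v+\delta w$. Its dual problem is invariant under $\bar v\mapsto-\bar v$ and has a unique solution, so $\nu\in\spn(v,w)$. In these coordinates $\nu$ is the projection of $(\lambda,\lambda\delta)$ onto the parallelogram
\[
\{(a,b):\ |ka|\le1,\ |k_1a-\delta b|\le1\},
\]
whose right edge is $\{1/k\}\times[b_0,b_0+2/\delta]$. Suppose that
\begin{equation}\label{eq:edge}
\lambda\ge1/k\qquad\text{and}\qquad\lambda(1+k_1)-1/k\ge k_1b_0/\delta.
\end{equation}
We claim that $\nu=(1/k,b)$, where $b$ is the point of $[b_0,b_0+2/\delta]$ nearest to $\lambda\delta$. It suffices to check that $(\lambda-1/k,\lambda\delta-b)$ lies in the normal cone at that point. If $b=\lambda\delta$, it is a nonnegative multiple of $(1,0)$. If $b<\lambda\delta$, it is a nonnegative combination of $(1,0)$ and $(-k_1,\delta)$. If $b=b_0>\lambda\delta$, it equals
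\[
\frac{b_0-\lambda\delta}\delta\,(k_1,-\delta)+\Big(\lambda(1+k_1)-\frac1k-\frac{k_1b_0}\delta\Big)(1,0),
\]
and both coefficients are nonnegative. This proves the claim. Hence, under \eqref{eq:edge},
\begin{equation}\label{eq:viol}
\ip{x'}\nu=\frac{\mu+\delta}k+\gamma b.
\end{equation}

\paragraph{Part (a).}
By \eqref{eq:Dsmall} and $\mu\le1/2$ we have $1/2<\gamma-\Delta<1$, so $\Delta<\delta<2\Delta<r$. Let $h$ attain the minimum in \eqref{eq:Delta}, and set
\[
b_0=\frac{h-\mu-2\Delta}{\gamma k}=\frac{\Delta(D(h)-2)}{\gamma k}>0.
\]
Then $b_0\le(k-\mu)/(\gamma k)\le(1-\mu)/\gamma\le1$, so $k_1\le k+\delta\le1$ as required.

Add a third cluster in a plane $\spn(v',\bar v')$ orthogonal to $v,\bar v,w$. It consists of $v'$ without noise, and two copies of $\alpha v'\pm\sqrt{1-\alpha^2}\,\bar v'$ for each $\alpha\in F_r$, with noise $-\min\{\alpha,\delta\}v'$. Its inradius is at least $r$ and its incoherence is $0$. If $\lambda\le1/(r-\delta)$, zero is a minimizer for $v'$.

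Let $\lambda>1/(r-\delta)$. Then $\lambda>1/k$. Using $\gamma\delta=(1+\delta)\Delta$ and $k\le k_1\le(1+\delta)k$, we get
\[
\lambda(1+k_1)-\frac1k\ge\frac1{r-\delta}-\frac1{h-\delta}+\frac{h-\delta}{r-\delta}\ge D(h)-2=\frac{(1+\delta)kb_0}\delta\ge\frac{k_1b_0}\delta.
\]
So \eqref{eq:edge} holds. As $b\ge b_0$ and $\delta>\Delta$, \eqref{eq:viol} gives $\ip{x'}\nu\ge(h+\delta-2\Delta)/(h-\delta)>1$. By Lemma~\ref{lem:opt}(b), every minimizer for $x$ uses an external point.

\paragraph{Part (b).}
Take $h=\rho$ and $b_0=0$, and note that $\delta\le\rho/2\le k$. Here $\|A^Tx\|_\infty=k$. For $\lambda\le1/k$, a minimizer for $x$ that uses no external point is therefore zero. For $\lambda>1/k$, \eqref{eq:edge} holds and $b=\min\{\lambda\delta,2/\delta\}>\delta/k$. Then $\ip{x'}\nu>(\mu+\delta+\gamma\delta)/k=1$.\qed

\subsection{Proof of Corollary~\ref{cor}}
Put $g=r-\mu$, $\Delta=\Delta(r,r,\mu)$ and $K=r^{-1}(\sqrt r+\sqrt g)^{-2}\ge1/(4r^2)$. Substituting $h=r+u$ gives
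\[
\frac1\Delta=\max_{0\le u\le1-r}\ \frac1{g+u}\Big(3+\frac ur+\frac u{r(r+u)}\Big).
\]
The function $u/(r(r+u)(g+u))$ has maximum $K$, attained at $u=\sqrt{rg}$. The expression in parentheses is at most $3+u(1+r)/r^2$. Hence
\begin{equation}\label{eq:two}
\frac1\Delta\le\frac3g+\frac1r+K\qquad\text{and}\qquad\frac1\Delta\le\max\Big\{\frac3g,\frac{1+r}{r^2}\Big\}.
\end{equation}
The second bound gives $1/\Delta+3/r\le6/\min\{r^2,g\}$, so Theorem~\ref{thm:main} yields the lower bound on $\delta^*$. Theorem~\ref{thm:lower}(b) gives $\delta^*\le g/2$, which is at most $r^2$ when $r>1/2$. When $r\le1/2$, Theorem~\ref{thm:lower}(a) gives $\delta^*\le2\Delta\le8r^2$.

As $r\to0$, Theorems~\ref{thm:main} and~\ref{thm:lower}(a) give $\delta^*=(1+O(r))\Delta$. The choices $u=0$ and $u=\sqrt{rg}$ show that $1/\Delta\ge\max\{3/g,K\}$. The reverse inequality holds up to a factor $1+O(r^{1/3})$. For $g\ge r^{5/3}$ this follows from the first bound in \eqref{eq:two}. For $g<r^{5/3}$ it follows from the second, since then $K\ge r^{-2}(1+r^{1/3})^{-2}$.\qed

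\subsection{Proof of Theorem~\ref{thm:column}}
Zero is not a minimizer, by Lemma~\ref{lem:opt}(c). Write $\lambda=\lambda_i$, $g=\rho-\mu$ and $q=\|x\|\le1+\delta$. The hypothesis gives $(3+B)\delta\le g$, so Lemma~\ref{lem:nontriv} applies and
\[
\lambda\le B+\lambda_0\le\frac{1+B\rho}{(1-\delta)(\rho-\delta)}.
\]
If $\lambda\le\lambda_0$, then $c=0$. Otherwise $\lambda_0q\le t\le\lambda q$ by Lemma~\ref{lem:opt}, and
\[
\|c\|_1\le t(q-t/\lambda)\le(\lambda-\lambda_0)q^2\le Bq^2.
\]
Now \eqref{eq:A}, \eqref{eq:C} and \eqref{eq:E} give, for every external $x'$,
\[
\rho|\ip{x'}\nu|\le\mu+(\rho+\mu)\delta t+\rho b\le\mu+\lambda\delta(1+\delta)^2\big((3+B)\rho-g\big).
\]
We have $(3+B)\rho-g\le(3+B)(\rho-\delta)$ and $(1+\delta)^2/(1-\delta)<1/(1-3\delta)$. So the right side is less than $\mu+(3+B)(1+B\rho)\delta/(1-3\delta)$, which is at most $\mu+g=\rho$ by hypothesis. Lemma~\ref{lem:opt}(b) completes the proof.\qed

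\section{Proof of the Randomized Results}\label{sec:rand}

We use two published bounds for a uniform unit vector $u\in\R^k$. For fixed $w$,
\begin{equation}\label{eq:cap}
\Pr(|\ip uw|>s\|w\|)\le2\exp(-ks^2/2)
\end{equation}
\citep{Ball}. For a fixed orthogonal projector $P$ of rank $d<k$ and $\beta>1$,
\begin{equation}\label{eq:DG}
\Pr(\|Pu\|^2\ge\beta d/k)\le\exp\big(d(1-\beta+\log\beta)/2\big)
\end{equation}
\citep[Lemma 2.2]{DG}.

The dual vector depends strongly on the noise of its own cluster. We handle this dependence with an energy inequality, which takes the place of \eqref{eq:A}. Keep the notation of Section~\ref{sec:det}, and put
\[
\tau=1/\lambda,\qquad e=x-Ac=\tau\nu,\qquad E=\|Pe\|,\qquad U=\|P^\perp Ac\|,\qquad p=\|Px\|.
\]

\begin{lemma}[Dual separation under random noise]\label{lem:rand}
Fix the clean data and $\tau>\eta$. With probability at least $1-7/N$, we have $\max_j\|z_j\|\le\delta$ and the following statements hold for every $i$. In them, $j\ne i$ ranges over the cluster of $i$.
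\begin{enumerate}
\item[(a)] $\max_j|\ip{y_j}{z_i}|\le\eta$ and $\|A^Tx\|_\infty\ge\max_j|\ip{y_j}{y_i}|-2\eta$.
\item[(b)] $E(p-E)\ge U^2+(\tau-\eta)\|c\|_1$.
\item[(c)] If the cluster has incoherence at most $\mu$, then every external $x'$ satisfies
\[
|\ip{x'}e|\le\mu E+\epsilon U+2\eta\le\frac p2\Big(\mu+\sqrt{\mu^2+\epsilon^2}\Big)+2\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call a pair of vectors $(u,u')$ \emph{good} if $|\ip u{u'}|\le\epsilon\|u\|\|u'\|$. For $j\ne i$ in the cluster of $i$, consider $(y_j,z_i)$, $(z_j,x_i)$ and $(z_j,P^\perp z_i)$. For external $j$, consider $(z_j,e)$ and $(y_j,P^\perp e)$.

In each of the first four pairs, one vector is spherically symmetric and independent of the other. For the last pair, an orthogonal map that fixes $\cS_\ell$ pointwise preserves the law of the cluster and transforms $e$ by the same map. So $P^\perp e$ is spherically symmetric in $\cS_\ell^\perp$. By \eqref{eq:cap}, each pair fails to be good with probability at most $2N^{-3}$. There are at most $3N^2$ pairs. With probability at least $1-7/N$, all are good and all $\|z_j\|\le\delta$. We work on this event.

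Part (a) follows from $\ip{x_j}{x_i}=\ip{y_j}{y_i}+\ip{y_j}{z_i}+\ip{z_j}{x_i}$. For (b), let $u=P^\perp Ac=\sum_jc_jP^\perp z_j$. By Lemma~\ref{lem:opt}(a),
\[
\tau\|c\|_1=\ip{Ac}e=\ip{Px-Pe}{Pe}+\ip u{P^\perp z_i-u}\le pE-E^2+\epsilon\delta^2\|c\|_1-U^2.
\]
The first inequality in (c) uses $\|P^\perp e\|\le\delta+U$ and $\|e\|\le\|x\|\le1+\delta$. By (b), $(E-p/2)^2+U^2\le p^2/4$, so the second follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand} for Deterministic Data}
Work on the event of Lemma~\ref{lem:rand}, and let $\bar\mu=(r+\mu)/2$. Part (a) and \eqref{eq:inr} give $\|A^Tx\|_\infty\ge r-2\eta>\tau$, so zero is not a minimizer. They also give $r\|Pz_i\|\le\eta$. Hence $p>0$ and $\bar\mu p\le\bar\mu+\eta\le\tau-\eta$.

We claim that $\mu E+\epsilon U\le\bar\mu p$. If $\epsilon^2\le r^2-\mu^2$, this follows from part (c). Otherwise $\epsilon\delta\le r^2/4\le\bar\mu^2$. Part (b) gives $E\le p$ and $p(p-E)\ge\bar\mu p\|c\|_1$. Thus
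\[
\epsilon U\le\epsilon\delta\|c\|_1\le\bar\mu^2\|c\|_1\le\bar\mu(p-E),
\]
and the claim follows because $\mu\le\bar\mu$. Therefore $|\ip{x'}e|\le\bar\mu+3\eta<\tau$ for all external $x'$, and Lemma~\ref{lem:opt}(b) applies.\qed

\subsection{Proof of Theorem~\ref{thm:semi} for Random Data}
Here $\eta\le\theta/20$ and $\theta/2\le\tau\le\theta/1.2$. We apply Lemma~\ref{lem:rand} conditionally on the clean data, together with three estimates.

\emph{Every point has a neighbor.} Write a uniform point of $\cS_\ell$ as $G/\|G\|$, where $G$ is standard Gaussian and $G_1$ is its coordinate along $y_i$. By Markov's inequality, the other coordinates have squared norm at most $2d$ with probability at least $1/2$. If also $G_1^2\ge\log m$, then $|G_1|/\|G\|\ge\theta$, because $\log m\le d$. The two events are independent, and their joint probability is at least a constant times $m^{-2/3}$. So $\max_j|\ip{y_j}{y_i}|\ge\theta$ for all $i$, except with probability $N\exp(-c_0m^{1/3})$.

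\emph{The projected points are short.} By \eqref{eq:DG} with $\beta=7$, except with probability $N\exp(-2d)\le1/N$, all $i$ satisfy $\|Pz_i\|^2\le7d\|z_i\|^2/n$. Moreover,
\[
\frac{7d\delta^2}n\le\frac{7d\theta}{20\epsilon n}\le\frac7{20}\sqrt{\frac{d\log m}{18\,n\log N}}<\frac19.
\]
So $p\le4/3$.

\emph{The incoherence is at most $\theta/5$.} This step follows \citet{SC} and \citet{WX}. In the fully random model an external $y_j$ is uniform on the sphere of $\R^n$ and independent of $P\nu$. By \eqref{eq:cap}, all incoherences are at most $\epsilon\le\theta/5$, except with probability $2/N$.

In the semi-random model put $s=\sqrt{6\log N/d}$. Expand $y_j\in\cS_k$ in the right singular vectors of $P_\ell$ restricted to $\cS_k$. Over all $j$ and $\ell$ there are at most $NLd\le N^2$ coordinates. Except with probability $2/N$, all have absolute value at most $s$, and then $\|P_\ell y_j\|\le s\,\mathrm{aff}(\cS_k,\cS_\ell)$. By invariance under orthogonal maps of $\cS_\ell$, the vector $P\nu$ is spherically symmetric in $\cS_\ell$. It is also independent of the external points. Except with a further probability $2/N$, all incoherences are therefore at most $s^2\max_{k\ne\ell}\mathrm{aff}(\cS_k,\cS_\ell)\le\theta/5$.

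On all these events, Lemma~\ref{lem:rand} gives $\|A^Tx\|_\infty\ge0.9\,\theta>\tau$ and
\[
|\ip{x'}e|\le\frac23(1+\sqrt2)\frac\theta5+\frac\theta{10}<\frac\theta2\le\tau.
\]
Lemma~\ref{lem:opt} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:randlower} for Gaussian Noise}
Put $\omega=\sigma\sqrt{\log N/n}$. The next lemma lets us treat all $\lambda$ at once.

\begin{lemma}\label{lem:fill}
Fix a subspace $W$ of dimension $k\le N^{1/5}$ and between $N/2$ and $N$ clean points $y_j$. With probability tending to one over their noise, every $u\in W$ has an index $j$ with
\[
|\ip{x_j}u|\ge|\ip{y_j}u|+\big(1-(\log N)^{-1/2}\big)\omega\|u\|.
\]
\end{lemma}

\begin{proof}
Write $z_j=\sigma G_j/\sqrt n$. Let $\chi_j(u)=1$ if $\ip{y_j}u\ge0$, and $\chi_j(u)=-1$ otherwise. Homogeneous halfspaces of $W$ have VC dimension $k$, so by the lemma of \citet{Sauer} at most $(N+1)^k$ sign vectors $\chi(u)$ occur. The unit sphere of $W$ has a $(1/N)$-net of size at most $(3N)^k$. For a fixed sign vector $\chi$, a fixed net point $u_0$ and large $N$,
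\[
\Pr\big(\chi_j\ip{G_j}{u_0}<\sqrt{\log N}\text{ for all }j\big)\le(1-N^{-0.6})^{N/2}\le\exp(-N^{0.4}/2).
\]
The union bound over $\chi$ and $u_0$ tends to zero. By Markov's inequality, the projections of all $G_j$ onto $W$ have norm at most $N$, except with probability $k/N$. Given a unit vector $u\in W$, take $\chi=\chi(u)$ and the nearest $u_0$. Some $j$ then has $\chi_j(u)\ip{G_j}u\ge\sqrt{\log N}-1$, which is the claim.
\end{proof}

We apply the lemma to the external points, conditionally on the clean data and on the noise in the cluster of $x$.

\paragraph{Part (a).}
Use the vectors from the proof of Theorem~\ref{thm:lower}. Cluster 1 is $\{v,y_+(r),y_-(r)\}$, with noise $z_0,z_+,z_-$ and observed points $x,x_+,x_-$. Its inradius is at least $\min\{r,\sqrt{(1-r)/2}\}=r$. Cluster 2 consists of $N-3$ copies of $\mu v+\sqrt{1-\mu^2}\,w$. Both incoherences are at most $\mu$.

Let $Q=I-vv^T$, $W=\spn(v,\bar v,z_0,z_+,z_-)$ and $\xi=\sigma^2(\log N)^{1/4}/\sqrt n=o(\sigma\omega)$. The inner product of a noise vector with a fixed unit vector, or with another noise vector, has mean zero and variance at most $\sigma^4/n$. So, with probability tending to one,
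\[
|\ip{x_\pm}v|\le r+\xi,\qquad|\ip{x_\pm}x|\le r+\xi,\qquad|\ip{Qx_\pm}{Qx}|\le\xi.
\]
With probability tending to one, the distance from $z_0$ to $\spn(v,\bar v,z_+,z_-)$ is also at least $(1-o(1))\sigma$. Likewise the projection of $w$ onto $W$ has norm $o(\omega)$, since its mean square is $3/(n-2)$.

Suppose the property holds at some $\lambda$. Then $c\ne0$, so $\lambda>1/(r+\xi)$. By Lemma~\ref{lem:opt}(a),
\[
\|c\|_1=\ip{Ac}v\ip v\nu+\lambda\ip{QAc}{Qx-QAc}\le\|c\|_1\big((r+\xi)|\ip v\nu|+\lambda\xi\big).
\]
Hence $\mu|\ip v\nu|\ge\mu/(r+\xi)-\lambda\xi$. Also $\nu\in W$ and $t\ge(1-o(1))\lambda\sigma$. Lemma~\ref{lem:fill} gives an external point with
\[
|\ip{x_j}\nu|\ge\mu|\ip v\nu|+(1-o(1))\omega t\ge\frac{\mu+(1-o(1))\sigma\omega}{r+\xi}>1,
\]
where the last step uses $\sigma\omega\ge2(r-\mu)$. This contradicts Lemma~\ref{lem:opt}(b).

\paragraph{Part (b).}
Fix $i$, and let $j\ne i$ range over its cluster. By \eqref{eq:cap}, $\max_j|\ip{y_j}{y_i}|\le2\sqrt{\log m/d}\le\sigma\omega/10$, except with probability $2/m$. By the Gaussian tail bound, $|\ip{y_j}{z_i}|\le\omega/\sqrt2$ and $|\ip{z_j}x|\le\omega\|x\|/\sqrt2$ for all $j$, except with probability $4mN^{-1/4}\to0$. Also $\|x\|\ge(1-o(1))\sigma$ with probability tending to one. Since $\sigma\ge4$,
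\[
\|A^Tx\|_\infty\le\Big(\frac1{10}+\frac5{4\sqrt2}+o(1)\Big)\omega\|x\|\le0.99\,\omega\|x\|.
\]
If the property holds at $\lambda$, then $\lambda>\lambda_0$, and Lemma~\ref{lem:opt}(c) gives $t\ge1/(0.99\,\omega)$. The vector $\nu$ lies in the span of the $m$ observed points of the cluster. Lemma~\ref{lem:fill} then gives an external point with $|\ip{x'}\nu|>1$, which contradicts Lemma~\ref{lem:opt}(b).\qed

\section{Conclusion and Future Directions}\label{sec:concl}
With a single $\lambda$, the worst-case adversarial tolerance of Lasso SSC is $\Theta(\min\{r^2,r-\mu\})$, with the leading constant given by \eqref{eq:headline}. Under strong random noise the critical variance has order $(r-\mu)\sqrt{n/\log N}$.

Some cases remain open. For unequal inradii, our matching lower bound assumes $\mu\le1/2$. The lower bounds for random noise assume that the noise is at least as strong as the signal, and the semi-random one assumes many clusters. Finally, the detection property does not imply that each cluster is connected, so the noise threshold for the final clustering may be different.

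\appendix
\section{Differences to \citet{CJW}}\label{app:CJW}
Say that the \emph{unprojected} incoherence is at most $\tilde\mu$ if $|\ip y{\nu_i}|\le\tilde\mu\|\nu_i\|$ for all $i$ and all external clean $y$. Theorem 3.1 of \citet{CJW} gives the detection property when $\delta<(r-\tilde\mu)/5$ and $5/(2r+3\tilde\mu)<\lambda<15/(2r+8\tilde\mu)$.

That theorem does not imply Theorem~\ref{thm:main}. Let $\mu<r\le1/2$. Take two copies of $v$, observed as $v+\delta w$ and $v$. Add two clean copies of $\mu v+\sqrt{1-\mu^2}\,w$ as a second cluster, and an orthogonal clean cluster of inradius $r$. Their hypotheses force $\tilde\mu<r$ and $\lambda>1/r$. The first point then has $\nu=v+\lambda\delta w$, so $\tilde\mu\ge\sin(\arcsin\mu+\arctan\lambda\delta)$. Thus their theorem applies only if
\[
\delta<r\tan(\arcsin r-\arcsin\mu)=O(r(r-\mu)).
\]
Theorem~\ref{thm:main} covers these data up to $\delta=\min\{r^2,r-\mu\}/6$.

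Our inequalities also improve their constant.

\begin{proposition}
Let all inradii be at least $r$, let the unprojected incoherence be at most $\tilde\mu$, and let the noise be deterministic with $\delta\le(r-\tilde\mu)/(2+r)$. The property holds if $\lambda$ lies in the nonempty interval
\[
\frac1{(1-\delta)(r-\delta)}<\lambda<\frac r{(\tilde\mu+\delta)(\tilde\mu+(2+r)\delta)}.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:nontriv} excludes the zero solution. By \eqref{eq:A} and \eqref{eq:B}, $rt^2\le\lambda(1+(1+r)\delta t)$. If $|\ip{x'}\nu|\ge1$ for an external $x'$, then $1/t\le\tilde\mu+\delta$. This gives $r\le\lambda(\tilde\mu+\delta)(\tilde\mu+(2+r)\delta)$, a contradiction. The interval is nonempty because
\begin{multline*}
r(1-\delta)(r-\delta)-(\tilde\mu+\delta)(\tilde\mu+(2+r)\delta)\\
=(r-\tilde\mu-2\delta)(r+\tilde\mu+\delta)-r\delta(r+\tilde\mu)\ge r\delta^2,
\end{multline*}
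where we used $r-\tilde\mu-2\delta\ge r\delta$.
\end{proof}

\section{The range of $\lambda$ under random noise}\label{app:WX}
In Theorem 8 of \citet{WX}, as stated in arXiv:1309.1233, the upper end of the range of $\lambda$ tends to infinity as $\epsilon\to0$. This cannot hold in general. Take two copies of a unit vector $v$ and $N-2$ copies of a unit vector $y'$ with $\ip v{y'}=1/2$. Let the noise be uniform on the unit sphere, fix $N\ge10$, and let $n\to\infty$. Then $r_\ell=1$, $\mu_\ell=1/2$ and $\delta=1$, so their hypotheses eventually hold with $\lambda=5$.

The noise vectors become orthogonal to each other and to the data. For a point of the first cluster, $c\to(1-1/5)/2=2/5$ and $\ip{x'}\nu\to5\cdot\frac12\cdot\frac35=\frac32$ in probability. By Lemma~\ref{lem:opt}(b), the property fails with probability tending to one. Their argument treats $P^\perp\nu$ as independent of the noise in its own cluster. Our proofs do not use that step.

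\begin{thebibliography}{99}
\bibitem[Ball(1997)]{Ball}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem[Charles et~al.(2017)]{CJW}
Z.~Charles, A.~Jalali and R.~Willett. Sparse subspace clustering with missing and corrupted data. arXiv:1707.02461, 2017.

\bibitem[Dasgupta and Gupta(2003)]{DG}
S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures \& Algorithms}, 22(1), 2003.

\bibitem[Elhamifar and Vidal(2013)]{EV}
E.~Elhamifar and R.~Vidal. Sparse subspace clustering: algorithm, theory, and applications. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 35(11), 2013.

\bibitem[Heckel and B\"olcskei(2015)]{HB}
R.~Heckel and H.~B\"olcskei. Robust subspace clustering via thresholding. \emph{IEEE Trans. Inf. Theory}, 61(11), 2015.

\bibitem[Sauer(1972)]{Sauer}
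N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13(1), 1972.

\bibitem[Soltanolkotabi and Cand\`es(2012)]{SC}
M.~Soltanolkotabi and E.~J. Cand\`es. A geometric analysis of subspace clustering with outliers. \emph{Ann. Statist.}, 40(4), 2012.

\bibitem[Soltanolkotabi et~al.(2014)]{SEC}
M.~Soltanolkotabi, E.~Elhamifar and E.~J. Cand\`es. Robust subspace clustering. \emph{Ann. Statist.}, 42(2), 2014.

\bibitem[Tsakiris and Vidal(2018)]{TV}
M.~C. Tsakiris and R.~Vidal. Theoretical analysis of sparse subspace clustering with missing entries. In \emph{ICML}, 2018. Theorem numbers refer to arXiv:1801.00393.

\bibitem[Tschannen and B\"olcskei(2018)]{TB}
M.~Tschannen and H.~B\"olcskei. Noisy subspace clustering via matching pursuits. \emph{IEEE Trans. Inf. Theory}, 64(6), 2018.

\bibitem[Wang and Xu(2016)]{WX}
Y.-X. Wang and H.~Xu. Noisy sparse subspace clustering. \emph{J. Mach. Learn. Res.}, 17, 2016. arXiv:1309.1233.
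\end{thebibliography}

\end{document}
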